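# The Wrong Limits of a Stochastic Gradient Algorithm for Closed-Loop Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Barty, Roy and Strugarek builds a feedback by adding small bumps centred at random scenarios. It thereby runs a continuum of coupled Robbins–Monro recursions, one per scenario. We ask whether they all converge to the optimal decision and, if not, what their limits are.

Suppose that the scenarios lie in $\mathbb R^m$, the cost is convex, and the $k$-th window size is asymptotic to $c/k$. We prove that an undominated decision is the limit of the algorithm on a set of scenarios of Hausdorff dimension $m(1-cI)_+$, where $I$ is an explicit Chernoff exponent. The stepsizes do not enter this formula. For the absolute deviation cost with uniform noise and intervals of length $1/k$, the error tends to $y$ on a set of dimension $\sqrt{1-y^2}$.

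We also find sharp thresholds, in the windows and in the steps, for uniform convergence of the feedback. No assumption is made on the iterates.

**Keywords:** Closed-Loop Problems, Stochastic Approximation, Uniform Convergence, Random Coverings, Multifractal Analysis

## 1. Motivation

We consider the closed-loop problem
$$\min_u\ \mathbb E\,j(u(X),X,Z),\qquad\text{s.t. } u(x)\in\Gamma\text{ for all }x. \tag{1}$$
The noise is $\xi=(X,Z)$. The control may depend on $X\in\mathbb R^m$, which we call the scenario, but not on $Z$. When $j$ does not depend on $Z$, we speak of full information.

[Barty et al., 2005] solve such problems by computing a gradient at one random draw and spreading it over a window of size $\epsilon_k$, with a step $\rho_k$. Under a bias hypothesis on the iterates, they prove convergence of the cost and, in the strongly convex case, convergence in $L^2$. Their Example 2.7 illustrates the stepsize conditions by following a single scenario. Windows of length about $1/k$ are laid end to end across $[0,1]$, and the choice $\rho_k=1/\log k$ gives that scenario a step of about $1/i$ at its $i$-th visit.

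This deterministic sweep treats all scenarios alike. Random draws do not, and there are uncountably many scenarios. Hence our question: *at which scenarios does the algorithm fail, and what does it converge to there?* An $L^2$ theorem cannot answer it, yet the answer decides whether the computed feedback has a worst-case guarantee. We obtain three results.

- When $k\epsilon_k\to c<\infty$, we compute the dimension of the set where the iterates converge to a prescribed undominated feedback (Theorem 2.3).
- For a smooth problem with a noisy gradient at an interior optimum, uniform convergence holds if and only if $k\epsilon_k\to\infty$ and $\rho_k\log k\to0$, among the schedules of assumption (A4) below (Corollary 2.7).
- Under full information, a finite $c$ suffices, provided that it strictly exceeds the covering threshold (Theorem 2.8).

The schedule of Example 2.7 lies exactly on each of these thresholds, and on the failing side.

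Two lines of earlier work are closest. The first concerns regression. Uniform rates for recursive least-squares estimators with power-type windows are due to [Révész, 1977] and [Mokkadem et al., 2009]; their conditions are sufficient ones. For nonrecursive estimators the usual requirement is $k\epsilon_k/\log k\to\infty$ [Einmahl and Mason, 2005], and Erdős–Rényi laws take over when this ratio has a finite limit [Deheuvels and Mason, 1992].

The second is the random covering problem, solved on the circle by [Shepp, 1972]; see [Anttila and Myllyoja, 2026] for general laws. Covering numbers and weighted covering sums were studied by [Fan and Kahane, 1993]. Dimension spectra are known for covering numbers [Barral and Fan, 2005] and for branching random walks [Attia and Barral, 2014]. Those spectra concern averages of independent increments. Our recursion is nonlinear and projected, and each scenario uses gradients computed at its neighbours. We know of no earlier spectrum for the limits of such an algorithm.

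We borrow the change of measure of [Kahane and Peyrière, 1976], the truncated second moment of [Berestycki, 2017], and the view of entropy as a control cost [Dupuis and Ellis, 1997]. To these we add a reweighting rule which, by convexity, steers the iterate to its target from any position, and an estimate of the coupling that holds at all scenarios at once.

Section 2 contains the theorems and their proofs. Section 3 works out two examples in closed form.

## 2. Theoretical framework

### 2.1. Algorithm

We assume the following throughout.

- **(A1)** $X$ takes its values in an open set $\Xi\subset\mathbb R^m$, on which it has a bounded, continuous, positive density $p$. The variable $Z$ is independent of $X$. The set $\Gamma\subset\mathbb R^d$ is compact and convex.
- **(A2)** $j$ is bounded and measurable. Each $j(\cdot,x,z)$ is convex and $G$-Lipschitz on $\Gamma$, with a jointly measurable subgradient $g$ such that $|g|\le G$. The maps $j(u,\cdot,z)$ and the deterministic initial feedback $u_1:\Xi\to\Gamma$ have a common bounded modulus of continuity $\varpi$.
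- **(A3)** $K:\mathbb R^m\to[0,1]$ is Borel, vanishes for $|t|\ge1$, and has positive integral. Moreover $\int\operatorname{osc}(K,B(t,\delta))\,dt\le C\delta$ for $\delta\le1$, where $B$ denotes an open ball and $\operatorname{osc}=\sup-\inf$.
- **(A4)** The positive sequences $\rho_k$ and $\epsilon_k=h_k^m$ are nonincreasing, and
$$\sum\rho_k\epsilon_k=\infty,\qquad\sum\rho_k^2\epsilon_k<\infty,\qquad k\epsilon_k\to c\in(0,\infty].$$
Moreover $k\rho_k\epsilon_k\to0$, and for some $\beta>0$ we have $\epsilon_n\le C(k/n)^\beta\epsilon_k$ whenever $k\le n$.

Assumption (A3) allows Lipschitz kernels and indicators of balls or cubes. When $c<\infty$, the last sentence of (A4) is automatic, and the series conditions are equivalent to condition (16) of [Barty et al., 2005]. We set $1/\infty=0$. Constants $C$ may change from line to line.

**Algorithm 2.1.** Step $k\ge1$:

- Draw an independent copy $\xi_k=(X_k,Z_k)$ of $\xi$, and put $K_k(x)=K((x-X_k)/h_k)$.
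- For all $x\in\Xi$, set
$$u_{k+1}(x)=\Pi_\Gamma\Big(u_k(x)-\rho_kK_k(x)\,g(u_k(X_k),X_k,Z_k)\Big).$$

This is the algorithm of Barty, Roy and Strugarek for problem (1), with a kernel acting on the observed variable.

Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Let $\Sigma$ be the set of points at which some $K_k$ is discontinuous. It is empty for a continuous kernel and countable for the indicator of an interval. By (A3), $K$ is almost everywhere continuous, so a fixed $x$ is almost surely outside $\Sigma$. We write
$$\Lambda_{l,n}=\sum_{k=l}^n\epsilon_k,\qquad\tau_{l,n}=\sum_{k=l}^n\rho_k\epsilon_k,$$
$$\Delta(x,y,w,z)=j(y,x,z)-j(w,x,z),\qquad\Delta_k(x,y,w)=K_k(x)\Delta(x,y,w,Z_k).$$

We record some elementary facts. Nonexpansiveness of $\Pi_\Gamma$ and the subgradient inequality at $u_k(X_k)$ give, for every $w\in\Gamma$,
$$|u_{k+1}(x)-w|^2\le|u_k(x)-w|^2-2\rho_k\Delta_k(x,u_k(x),w)+\rho_kK_k(x)e_k(x), \tag{2}$$
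where
$$e_k(x)=G^2\rho_k+4\varpi(h_k)+4G|u_k(X_k)-u_k(x)|.$$
Nonexpansiveness also gives $|u_k(x')-u_k(x)|\le\varpi(|x'-x|)+G\sum_{i<k}\rho_i|K_i(x')-K_i(x)|$. Since $\Gamma$ is bounded, whenever $K_k(x)>0$ we have
$$e_k(x)\le C_0\big(\rho_k+\varpi(h_k)+\min(1,s_k(x))\big),\qquad s_k(x):=\sum_{i<k}\rho_i\operatorname{osc}(K_i,B(x,h_k)). \tag{3}$$
With $p=0$ outside $\Xi$, a change of variables gives
$$\mathbb E\,\psi\big((x-X_k)/h_k,Z_k\big)=\epsilon_k\int p(x-h_kt)\,\mathbb E\,\psi(t,Z)\,dt. \tag{4}$$
In particular, as long as $\delta/h_i$ stays bounded,
$$\mathbb E\operatorname{osc}(K_i,B(x,\delta))\le C\epsilon_i\,\delta/h_i. \tag{5}$$
Finally, summation by parts shows that
$$\sum_{k=l}^{n}\alpha_k\ge-b\ \text{ for all }n\ge l\quad\Longrightarrow\quad\sum_{k=l}^n\rho_k\alpha_k\ge-\rho_lb\ \text{ for all }n\ge l. \tag{6}$$

### 2.2. The spectrum of limits

**Definition 2.2.** For $x\in\Xi$, $y,w\in\Gamma$ and $r\ge0$, let
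$$\Phi_r(x,y,w)=p(x)\int\mathbb E\big[1-e^{-rK(t)\Delta(x,y,w,Z)}\big]dt,$$
$$H(x,y,w)=\sup_{r\ge0}\Phi_r(x,y,w),\qquad I(x,y)=\sup_{w\in\Gamma}H(x,y,w).$$
The decision $y$ is *undominated* at $x$ if $\mathbb P\big(j(y,x,Z)<j(w,x,Z)\big)>0$ for every $w\in\Gamma\setminus\{y\}$.

Thus $H$ is the Chernoff exponent of the event that the draws near $x$ make $y$ look as good as $w$. We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$.

**Theorem 2.3.** *Assume $c<\infty$. Let $O\subset\Xi$ be open and nonempty, let $v:O\to\Gamma$ be continuous, and put*
$$E_v=\{x\in O\setminus\Sigma:\ u_k(x)\to v(x)\}.$$

*(i) If $I(x,v(x))\ge\iota$ on $O$, then almost surely $\dim E_v\le m(1-c\iota)_+$. If moreover $c\iota>1$, then $E_v$ is almost surely empty.*

*(ii) If $v(x)$ is undominated and $I(x,v(x))\le\iota<1/c$ for all $x\in O$, then almost surely $\dim E_v\ge m(1-c\iota)$.*

*Consequently, if $v(x)$ is undominated on $O$ and $x\mapsto I(x,v(x))$ is continuous, then almost surely*
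$$\dim E_v=m\Big(1-c\inf_{x\in O}I(x,v(x))\Big)_+. \tag{7}$$

**Proof.** We use the lemmas of subsection 2.5.

(i) We may assume $\iota>0$. Fix $\iota'\in(0,\iota)$ and $x_0\in O$. Choose $w$ and $r>0$ with $\Phi_r(x_0,v(x_0),w)>\iota'$, and put $\varphi(z)=r\Delta(x_0,v(x_0),w,z)-\eta$. Take $\eta>0$ small, and then a small closed ball $S\subset O$ around $x_0$. By (A1) and (A2),
$$r\Delta(x,v(x),w,z)\ge\varphi(z)\quad\text{for all }x\in S\text{ and all }z, \tag{8}$$
and the number $\Psi$ of Lemma 2.9, with $L=K$, exceeds $\iota'$.

By Lemma 2.11 and (8), every $x\in E_v\cap S$ satisfies
$$\liminf_n\Lambda_{1,n}^{-1}\sum_{k\le n}K_k(x)\varphi(Z_k)\le0.$$
Apply Lemma 2.9(ii) with $a=\Psi-\iota'>0$. The set $E_v\cap S$ has dimension at most $m(1-c\iota')_+$, and is empty if $c\iota'>1$. We cover $O$ by countably many such balls and let $\iota'\uparrow\iota$.

(ii) We may assume that $O$ is a ball whose closure lies in the original open set. Fix $\iota'\in(\iota,1/c)$ and write $\operatorname{ent}(f)=f\log f-f+1\ge0$. We shall force convergence to $v(x)$ by reweighting the draws near $x$, and then apply Lemma 2.12.

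*Choice of the weights.* For $x\in\bar O$ and $w\in\Gamma\setminus\{v(x)\}$, let
$$W(t,z)=K(t)\Delta(x,w,v(x),z),\qquad\mathsf M[\psi]=p(x)\int_{|t|<1}\mathbb E\,\psi(t,Z)\,dt.$$
Since $v(x)$ is undominated, $W>0$ on a set of positive $\mathsf M$-measure. The function
$$r\mapsto\mathsf M[\operatorname{ent}(e^{rW})]=\Phi_r(x,v(x),w)+r\,\mathsf M[We^{rW}]$$
therefore tends to infinity. It vanishes at $0$, and its derivative $r\,\mathsf M[W^2e^{rW}]$ is positive for $r>0$. So it equals $\iota'$ at a unique $r=r(x,w)>0$, which depends continuously on $(x,w)$. At this value,
$$\mathsf M[We^{rW}]\ge(\iota'-\iota)/r>0. \tag{9}$$

Choose $F_k\ge1$ tending to infinity so slowly that $F_k\le(\log k)^{1/4}$ for $k\ge3$ and $\sum\rho_k^2F_k^2/k<\infty$. Put $r_k(x)=r(x,u_k(x))$ if this number is defined and $\exp(r(x,u_k(x))\,G\operatorname{diam}\Gamma)\le F_k$. Put $r_k(x)=0$ otherwise. The weights
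$$f_k(x)=\exp\big(r_k(x)\,\Delta_k(x,u_k(x),v(x))\big)\le F_k$$
favour the draws for which the current decision costs more than the target. By (4), uniformly in $x$ and in the past,
$$\mathbb E[\operatorname{ent}(f_k(x))\mid\mathcal F_{k-1}]\le(c\iota'+o(1))/k. \tag{10}$$

*Convergence under the reweighted law.* Fix $x\in O$ and a large $N$, and work under the law $\mathbb P_x^N$ of Lemma 2.12. We drop $x$ from the notation. Put $d_k=|u_k-v|^2$ and $\chi_k=2\Delta_k(x,u_k,v)-C_0\varpi(h_k)K_k$. By (2) and (3),
$$d_{k+1}\le d_k-\rho_k\chi_k+C_0\rho_kK_k(\rho_k+s_k). \tag{11}$$

The conditional density of $\xi_k$ with respect to its original law is at most $2F_k$, and $s_k$ is $\mathcal F_{k-1}$-measurable. With $b_k=\rho_kF_k$, (4) and (5) give
$$\mathbb E_x^N\sum_k\rho_kK_k(\rho_k+s_k)\le C\sum_k\frac{b_k^2}k+C\sum_{i<k}\frac{b_ib_k}{ik}\Big(\frac ik\Big)^{1/m}\le C\sum_k\frac{b_k^2}k<\infty.$$
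The second inequality uses $2b_ib_k\le b_i^2+b_k^2$.

Let $\bar\chi_k=\mathbb E_x^N[\chi_k\mid\mathcal F_{k-1}]$. Since $\mathbb E_x^N\chi_k^2\le CF_k/k$, the martingale $\sum\rho_k(\chi_k-\bar\chi_k)$ converges. Hence (11) reads
$$d_{k+1}\le d_k-\rho_k\bar\chi_k+\gamma_k,$$
where $\sum\gamma_k$ converges almost surely.

Fix $\eta>0$. The function $r(x,\cdot)$ is bounded on the compact set $\{w\in\Gamma:|w-v|^2\ge\eta\}$. So for large $k$, the weight is switched on whenever $d_k\ge\eta$. In that case (4) and (9) give $\bar\chi_k\ge\delta\epsilon_k$, for some $\delta=\delta(\eta)>0$.

Since $\sum\rho_k\epsilon_k=\infty$, we have $d_k<\eta$ infinitely often. Moreover $|d_{k+1}-d_k|\le C\rho_k\to0$, and during a stay above $\eta$ the increase of $d_k$ is bounded by a sum of consecutive $\gamma_k$. Hence $\limsup d_k\le\eta$.

Thus $u_k(x)\to v(x)$ almost surely under $\mathbb P_x^N$. Also $x\notin\Sigma$ almost surely, because $\mathbb P_x^N\ll\mathbb P$ on each $\mathcal F_k$. Lemma 2.12 and (10) give $\dim E_v\ge m(1-c\iota')$, and we let $\iota'\downarrow\iota$.

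Formula (7) follows from (i), and from (ii) applied to open subsets on which $I(x,v(x))$ is close to its infimum. □

**Remark 2.4 (Computing the exponent).** If $y$ is interior to $\Gamma$ and $j(\cdot,x,Z)$ is almost surely differentiable at $y$, then
$$I(x,y)=\sup_{\lambda\in\mathbb R^d}\ p(x)\int\mathbb E\big[1-e^{K(t)\langle\lambda,\nabla_uj(y,x,Z)\rangle}\big]dt. \tag{12}$$
Convexity gives the inequality $\le$. For the converse, take $w=y+\lambda/r$ and let $r\to\infty$.

**Remark 2.5 (Typical scenarios).** Let $c<\infty$, and suppose that $\mathbb E\,j(\cdot,x,Z)$ has a unique minimizer $u^*(x)$. The argument starting at (11), with $v=u^*$ and no reweighting, shows that $u_k(x)\to u^*(x)$ almost surely for each fixed $x$. By Fubini's theorem, the failure set is Lebesgue-null. This is why convergence in $L^2$ does not detect it.

### 2.3. Uniform convergence

In this subsection and the next, we assume that $\mathbb E\,j(\cdot,x,Z)$ has a unique minimizer $u^*(x)$ on $\Gamma$ for every $x$. By compactness of $\Gamma$, the map $u^*$ is continuous. We now write $d_k(x)=|u_k(x)-u^*(x)|^2$.

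**Theorem 2.6.** *Let $K$ be Lipschitz and $c\in(0,\infty]$.*

*(i) Let $S\subset\Xi$ be compact. Assume that $\rho_k\log k\to0$ and that*
$$H(x,y,u^*(x))>1/c\quad\text{for all }x\in S,\ y\in\Gamma\setminus\{u^*(x)\}. \tag{13}$$
*Then almost surely $u_k\to u^*$ uniformly on $S$. Condition (13) always holds when $c=\infty$.*

*Conversely, let $x_0\in\Xi$ and $y\in\Gamma$ satisfy $\mathbb P\big(j(y,x_0,Z)<j(u^*(x_0),x_0,Z)\big)>0$.*

*(ii) If $H_0:=H(x_0,y,u^*(x_0))<1/c$, then almost surely the set $\{x:u_k(x)\not\to u^*(x)\}$ has dimension at least $m(1-cH_0)$ in every neighbourhood of $x_0$.*

*(iii) If $\limsup\rho_k\log k>0$, then almost surely there is no neighbourhood of $x_0$ on which $u_k\to u^*$ uniformly.*

**Proof.** (i) For $y\ne u^*(x)$, the derivative of $\Phi_r(x,y,u^*(x))$ at $r=0$ is positive. This proves the last assertion.

Fix $\eta>0$ and consider the compact set of pairs $(x,y)\in S\times\Gamma$ with $|y-u^*(x)|^2\ge\eta$. As in (8), each pair has a neighbourhood on which $r\Delta(x,y,u^*(x),\cdot)\ge\varphi$, for some $r>0$ and some $\varphi$ with $\Psi>1/c$. Take a finite subcover and apply Lemma 2.9(i) to each member.

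We obtain constants $\sigma,\delta>0$ such that the following holds almost surely for all large $l$. If $x\in S$, $d_l(x)\ge\eta$, and $|u_k(x)-u_l(x)|\le\sigma$ for $l\le k\le n$, then
$$\sum_{k=l}^n\rho_k\Delta_k(x,u_k(x),u^*(x))\ge\delta\tau_{l,n}-C\rho_l\log l. \tag{14}$$

Cut the large indices into consecutive blocks $[l,n]$ with $\tau\le\tau_{l,n}\le2\tau$. By (16), the total movement of $u_k(x)$ during a block is at most
$$G\sum_{k=l}^n\rho_kK_k(x)\le C\tau+o(1),$$
uniformly on $S$. Choose $\tau$ so small that, in late blocks, $u_k(x)$ moves by less than $\sigma$ and $d_k(x)$ by less than $\eta$.

By (3) and Lemma 2.10(ii), the last terms of (2) add up to $o(1)$ over a block. So (2) and (14) show that a late block starting with $d_l(x)\ge\eta$ lowers $d_k(x)$ by at least $\delta\tau$. Therefore, after a number of blocks bounded independently of $x$, some block starts below $\eta$. From then on, all blocks start below $2\eta$, and $d_k(x)\le3\eta$.

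(ii) Here $c<\infty$. Let $\iota'\in(H_0,1/c)$ and $\theta\in(c\iota',1)$. Apply the construction leading to (9) at $x_0$, with $W(t,z)=K(t)\Delta(x_0,u^*(x_0),y,z)$. It gives $r>0$ such that
$$\mathsf M[\operatorname{ent}(e^{rW})]=\iota',\qquad\mathsf M[We^{rW}]>0.$$
Put $f_k(x)=\exp(r\Delta_k(x,u^*(x),y))$. On any small enough ball around $x_0$, continuity shows that (18) holds, and that $\mathbb E_x^N\Delta_k(x,u^*(x),y)\ge\delta/k$ for some $\delta>0$ and all large $k$.

Under $\mathbb P_x^N$, these variables are independent, with variances $O(1/k)$. Kolmogorov's strong law gives
$$\liminf_n\frac1{\log n}\sum_{k\le n}\Delta_k(x,u^*(x),y)>0.$$
By Lemma 2.12, under $\mathbb P$ this holds on a subset of the ball of dimension at least $m(1-\theta)$. By Lemma 2.11, $u_k(x)\not\to u^*(x)$ there. Let $\iota'\downarrow H_0$ and $\theta\downarrow cH_0$.

(iii) There are $\delta>0$ and a set $A$ with $\mathbb P(Z\in A)>0$ such that, for any small enough ball $O$ around $x_0$,
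$$\Delta(x,u,y,z)\ge\delta\quad\text{if }x\in O,\ z\in A,\ |u-u^*(x)|\le\delta.$$
Let $n$ run through a sequence on which $\rho_n\log n\ge a>0$. Fix a small $b>0$, and let $l$ be the largest integer with $\Lambda_{l,n}\ge b\log n$. Since $k\epsilon_k$ is bounded below, for large $n$ we have $l\ge\sqrt n$ and $\Lambda_{l,n}\le2b\log n$. By (A4), $O$ contains $M\ge n^{\beta/2}/C$ points $x_i$ at mutual distances at least $2h_l$.

Let $A_i$ be the event that $Z_k\in A$ for every $k\in[l,n]$ with $K_k(x_i)>0$. Then $\mathbb P(A_i)\ge n^{-Cb}$. No window with $k\ge l$ contains two of the points, so for $i\ne i'$ we have $\mathbb P(A_i\cap A_{i'})\le\mathbb P(A_i)\mathbb P(A_{i'})$.

Given $A_i$, the draws remain independent. The sum $\sum_{k=l}^nK_k(x_i)$ then has mean at least $2b'\log n$, for some $b'>0$, and variance at most its mean. Let $A_i'\subset A_i$ be the event that, in addition, this sum is at least $b'\log n$. The variable
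$$V=\frac1M\sum_i\frac{1_{A_i'}}{\mathbb P(A_i)}$$
satisfies $\mathbb EV\to1$ and $\mathbb EV^2\le1+n^{Cb}/M$. If $Cb<\beta/2$, it follows that $\mathbb P(V>0)\to1$. So almost surely some $A_i'$ occurs for infinitely many $n$.

Suppose that $u_k\to u^*$ uniformly on a neighbourhood of $\bar O$. By the definition of $e_k$, we have $e_k(x)\le\delta$ for all large $k$ and all $x\in O$ with $K_k(x)>0$. On $A_i'$, inequality (2) then gives
$$|u_{n+1}(x_i)-y|^2\le|u_l(x_i)-y|^2-\delta ab'.$$
This contradicts uniform convergence. We conclude by using a sequence of balls shrinking to $x_0$. □

**Corollary 2.7.** *Let $K$ be Lipschitz. Assume that, for some $x_0$, the point $u^*(x_0)$ is interior to $\Gamma$, and that $j(\cdot,x_0,Z)$ almost surely has a gradient $\zeta$ there, with $\mathbb P(\zeta\ne0)>0$. Then $u_k\to u^*$ locally uniformly on $\Xi$ with probability one if*
$$k\epsilon_k\to\infty\quad\text{and}\quad\rho_k\log k\to0,$$
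*and with probability zero otherwise. If $c<\infty$, the failure set almost surely has dimension $m$.*

**Proof.** Optimality gives $\mathbb E\zeta=0$. Choose $\lambda$ such that $\langle\lambda,\zeta\rangle$ is not almost surely zero, and put $y_s=u^*(x_0)+s\lambda$. As $s\downarrow0$, the ratio $\Delta(x_0,y_s,u^*(x_0),Z)/s$ converges boundedly to $\langle\lambda,\zeta\rangle$. So it is negative with positive probability for small $s$.

The concave functions $r\mapsto\Phi_{r/s}(x_0,y_s,u^*(x_0))$ vanish at $0$ and converge uniformly on $[0,1]$. By Jensen's inequality, their limit is negative on $(0,1]$. Hence $H(x_0,y_s,u^*(x_0))\to0$, and Theorem 2.6 gives all the assertions. □

For example, $\epsilon_k=(\log\log k)/k$ and $\rho_k=1/(\log k\,\log\log k)$, for large $k$, give uniform convergence, although $k\epsilon_k/\log k\to0$.

### 2.4. The case of full information

Suppose now that $j$ does not depend on $z$. Let $\kappa$ be the volume of $\{K>0\}$. Every $y\ne u^*(x)$ is dominated, and $H(x,y,u^*(x))=\kappa p(x)$.

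**Theorem 2.8.** *Assume full information and $c<\infty$.*

*(i) Suppose that $c\kappa p>1$ on a compact set $S\subset\Xi$, and that $\rho_k\log k$ is bounded. Then almost surely $u_k(x)\to u^*(x)$ for all $x\in S\setminus\Sigma$. If $K$ is continuous, the convergence is uniform on $S$.*

*(ii) Suppose that $\mathbb P(K_k(x)>0)\le1/(k+1)$ for all $k\ge1$ and all $x$ in a ball $O$ with $\bar O\subset\Xi$. Then, for every $\eta>0$, with positive probability some $x\in O\setminus\Sigma$ satisfies $\sup_k|u_k(x)-u_1(x)|\le\eta$.*

**Proof.** (i) Apply Lemma 2.9(i) with $\varphi$ equal to a large constant. For some $a>0$ and all large $l$,
$$\sum_{k=l}^n\rho_kK_k(x)\ge(a\tau_{l,n}-C)_+.$$
We have $\log n\le\log l+C\Lambda_{l,n}$. So Lemma 2.10(i) and (6) give $\sum_{k=l}^n\rho_kK_k(x)e_k(x)\le o(1)(1+\tau_{l,n})$ as $l\to\infty$.

Fix $\eta>0$. By compactness, $\Delta(x,y,u^*(x),z)\ge\delta>0$ when $x\in S$ and $|y-u^*(x)|^2\ge\eta$. If $d_k(x)\ge\eta$ throughout $[l,n]$, then (2) gives
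$$d_{n+1}(x)\le d_l(x)-2\delta(a\tau_{l,n}-C)_++o(1)(1+\tau_{l,n}).$$
A late stay above $\eta$ therefore has bounded $\tau_{l,n}$ and raises $d_k(x)$ by $o(1)$. Since $\sum\rho_k\epsilon_k=\infty$ and single increments tend to zero, $\limsup d_k(x)\le\eta$. All the estimates are uniform on $S$ when $K$ is continuous.

(ii) We look for a scenario that is visited only at a sparse set of times. Let $T=\{\lceil i(\log i)^{2/3}\rceil:i\ge i_0\}$. By (A4), $\rho_k=O((\log k)^{-1/2})$. Hence $G\sum_{k\in T}\rho_k/k<\eta$ for large $i_0$. On the other hand, $\sum_{k\in T,\,k\le n}1/k\sim3(\log n)^{1/3}$.

Take $f_k=1$ for $k\in T$ and $f_k(x)=1_{\{K_k(x)=0\}}$ otherwise. In the notation of Lemma 2.12, we may take $N=1$, and
$$Q_n(x)\le\prod_{k\le n,\ k\notin T}(1+1/k)\le Cn/\log^2(n+1).$$
Repeat Steps 2 and 3 of the proof of that lemma with this deterministic bound and no truncation. The bound on the two-point function becomes
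$$R(x,x')=C|x-x'|^{-m}\log^{-2}(2+1/|x-x'|),$$
which is integrable. Hence $dx\,\mathbb P_x^1(d\omega)=\mathbb P(d\omega)\mu_\omega(dx)$ for a random finite measure $\mu$.

Under the left-hand law, $x\notin\Sigma$ almost surely, and $G\sum_k\rho_kK_k(x)$ has mean less than $\eta$. So, with positive $\mathbb P$-probability, $\mu_\omega$ charges the set of $x\notin\Sigma$ where this sum is less than $\eta$. The sum bounds $\sup_k|u_k(x)-u_1(x)|$. □

For instance, let $X$ be uniform on the open unit cube, $\epsilon_k=c/(k+1)$ and $\rho_k=1/\log(k+1)$, and let $\Gamma$ have more than one point. Almost sure convergence everywhere outside $\Sigma$, from every initial feedback, then holds if and only if $c\kappa>1$. For intervals with $c\kappa=1$, every scenario is still covered infinitely often [Shepp, 1972]. Covering alone therefore does not ensure convergence.

### 2.5. Technical lemmas

**Lemma 2.9.** *Let $S\subset\Xi$ be compact. Let $L\ge0$ be bounded, Borel, compactly supported and almost everywhere continuous, and let $\varphi$ be bounded and measurable. Put $L_k(x)=L((x-X_k)/h_k)$ and*
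$$T_{l,n}(x)=\sum_{k=l}^nL_k(x)\varphi(Z_k),\qquad\Psi=\min_{x\in S}\ p(x)\int\mathbb E\big[1-e^{-L(t)\varphi(Z)}\big]dt.$$

*(i) If $a<\Psi-1/c$, then almost surely, for all large $l$, all $n\ge l$ and all $x\in S$,*
$$T_{l,n}(x)\ge a\Lambda_{l,n}-4\log l,\qquad\sum_{k=l}^n\rho_kL_k(x)\varphi(Z_k)\ge a\tau_{l,n}-4\rho_l\log l. \tag{15}$$
*In particular, taking $\varphi=-1$,*
$$\sum_{k=l}^nL_k(x)\le C\Lambda_{l,n}+4\log l,\qquad\sum_{k=l}^n\rho_kL_k(x)\le C\tau_{l,n}+4\rho_l\log l. \tag{16}$$

*(ii) Let $c<\infty$ and $a<\Psi$. Almost surely, the set $\{x\in S:\liminf_nT_{1,n}(x)/\Lambda_{1,n}<a\}$ has dimension at most $m(1-c(\Psi-a))_+$, and is empty if $c(\Psi-a)>1$.*

**Proof.** Fix a small $\eta>0$. Let $\psi_\sigma(t,z)=\inf_{|t'-t|<\sigma}L(t')\varphi(z)$, and define $T^\sigma_{l,n}$ with $\psi_\sigma$ in place of $L\varphi$. By (4) and dominated convergence, there are $\sigma>0$ and $k_0$ such that
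$$\mathbb E\exp\big(-\psi_\sigma((x-X_k)/h_k,Z_k)\big)\le e^{-(\Psi-\eta)\epsilon_k}\qquad(x\in S,\ k\ge k_0).$$
The maximal inequality for nonnegative supermartingales gives, for $l\ge k_0$,
$$\mathbb P\big(\exists n\ge l:\ T^\sigma_{l,n}(x)\le(\Psi-\eta)\Lambda_{l,n}-b\big)\le e^{-b}. \tag{17}$$
For each power of two $N$, cover $S$ by at most $CN$ balls of radius $\sigma h_N$ centred in $S$. If $x$ lies in the ball centred at $x'$ and $n\le N$, then $T_{l,n}(x)\ge T^\sigma_{l,n}(x')$.

(i) Take $b=(1+\eta)\log N+2\log l$. The bounds (17) are summable over $l$, $N$ and the centres. By the Borel–Cantelli lemma, for all large $l$, all $n\ge l$ and all $x\in S$,
$$T_{l,n}(x)\ge(\Psi-\eta)\Lambda_{l,n}-(1+\eta)\log(2n)-2\log l.$$
Also $\log n\le\log l+(1/c+\eta)\Lambda_{l,n}$ for large $l$. For small $\eta$, this proves the first inequality of (15). The second follows by (6).

(ii) Take $l=k_0$ and $b=(\Psi-\eta-a)\Lambda_{k_0,N/2}$. Call a ball bad if the event in (17) occurs at its centre. Each point of the set under study lies in a bad ball for infinitely many $N$. For $s\ge0$, the expected sum of the $s$-th powers of the diameters of the bad balls of level $N$ is at most
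$$N^{1-c(\Psi-\eta-a)-s/m+o(1)}.$$
This is summable over powers of two when $s>m(1-c(\Psi-\eta-a))$. Let $\eta\downarrow0$. The case $s=0$ gives the assertion about emptiness. □

The next lemma controls the coupling between neighbouring scenarios.

**Lemma 2.10.** *Let $S\subset\Xi$ be compact. The following hold almost surely.*

*(i) If $c<\infty$, then $\sum_{k\le n}K_k(x)e_k(x)=o(\log n)$ for every $x\in S\setminus\Sigma$. If $K$ is continuous, the estimate is uniform on $S$.*

*(ii) If $K$ is Lipschitz and $\rho_k\log k\to0$, then $s_k\to0$ uniformly on $S$.*

**Proof.** Let $D_q$ be the set of integers in $[2^q,2^{q+1})$, and let $\bar h_q=h_{2^q}$.

(i) Here $\bar h_q\asymp2^{-q/m}$. For an integer $J$ and $i<2^{J+1}$, put
$$N_q(x)=\#\{k\in D_q:|X_k-x|<\bar h_q\},\qquad Y_{i,J}(x)=\sum_{q\le J:\ 2^{q+1}>i}\operatorname{osc}(K_i,B(x,\bar h_q)).$$
We claim that almost surely, for all large $J$ and all $x\in S$,
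$$\sum_{q\le J}N_q(x)\sqrt{\log(1+N_q(x))}\le CJ,\qquad\sum_{i<2^{J+1}}Y_{i,J}(x)\le CJ.$$

First fix $x$ and double all the radii. The $N_q$ are independent, and $\mathbb P(N_q\ge n)\le C^n/n!$. Hence $\mathbb E\exp(N_q\sqrt{\log(1+N_q)})\le C$.

The $Y_{i,J}$ are independent as $i$ varies. By (5), each is a sum $\sum_{n\ge0}V_n$ with $0\le V_n\le1$ and $\mathbb EV_n\le C2^{-n/m}/i$. Telescoping gives
$$e^{\alpha\sum V_n}-1\le(e^\alpha-1)\sum_ne^{\alpha n}V_n.$$
So $\mathbb Ee^{\alpha Y_{i,J}}\le1+C/i$ for a fixed $\alpha\in(0,(\log2)/m)$.

Both sums in the claim thus have an exponential moment bounded by $e^{CJ}$. Apply Markov's inequality and the Borel–Cantelli lemma on an $\bar h_J$-net of $S$ with $O(2^J)$ points. The doubled radii allow us to pass from the net to all of $S$, which proves the claim.

Now let $\bar s_q=\sum_{i<2^{q+1}}\rho_i\operatorname{osc}(K_i,B(x,\bar h_q))$. It bounds $s_k(x)$ for $k\in D_q$. For any $i_0$,
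$$\sum_{q\le J}\bar s_q=\sum_i\rho_iY_{i,J}(x)\le\rho_1\sum_{i<i_0}Y_{i,J}(x)+C\rho_{i_0}J.$$
If $x\notin\Sigma$, then $Y_{i,J}(x)=o(J)$ for each fixed $i$. This is uniform in $x$ if $K$ is continuous. Since $\rho_{i_0}\to0$, we get $\sum_{q\le J}\bar s_q=o(J)$.

Finally, use (3) and separate the blocks with $N_q(x)\le M$ from the others:
$$\sum_{k<2^{J+1}}K_k(x)e_k(x)\le M\cdot o(J)+\frac{CJ}{\sqrt{\log(1+M)}}.$$
Since $M$ is arbitrary, (i) follows.

(ii) Let $L$ be the indicator of $B(0,2)$. By (A4), for $i<k$,
$$\operatorname{osc}(K_i,B(x,h_k))\le C(i/k)^{\beta/m}L_i(x).$$
By (16) and $k\rho_k\epsilon_k\to0$, the numbers $b_q=\sup_{x\in S}\sum_{i\in D_q}\rho_iL_i(x)$ tend to zero. Hence
$$\sup_Ss_k\le C\sum_{2^q\le k}b_q(2^q/k)^{\beta/m}\to0.\qquad\square$$

**Lemma 2.11.** *Let $c<\infty$. Almost surely, for all $x\in\Xi\setminus\Sigma$ and $y,w\in\Gamma$,*
$$u_k(x)\to y\quad\Longrightarrow\quad\liminf_n\frac1{\log n}\sum_{k\le n}\Delta_k(x,y,w)\le0.$$

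**Proof.** Suppose that $u_k(x)\to y$ and that the lower limit is positive. By (16), $\sum_{k\le n}K_k(x)=O(\log n)$. So replacing $y$ by $u_k(x)$ changes the sum by $o(\log n)$.

Put $\alpha_k=2\Delta_k(x,u_k(x),w)-K_k(x)e_k(x)$. By Lemma 2.10(i), there are $\delta,b>0$ such that $\sum_{k\le n}\alpha_k\ge\delta\Lambda_{1,n}-b$ for all $n$. By (6),
$$\sum_{k\le n}\rho_k\alpha_k\ge\delta\tau_{1,n}-\rho_1b\to\infty.$$
But (2) bounds this sum by $(\operatorname{diam}\Gamma)^2$. □

The last lemma says that any behaviour which can be forced at a fixed scenario, at entropy cost $\theta/k$ per step with $\theta<1$, does occur at some scenarios. We take for $\Omega$ the space of sequences of draws.

**Lemma 2.12.** *Let $c<\infty$, and let $O$ be a ball with $\bar O\subset\Xi$. Let $f_k(x)\ge0$ be measurable functions of $(x,\xi_1,\dots,\xi_k)$, equal to $1$ when $K_k(x)=0$. Assume that, for some $\theta<1$, all large $k$, all $x\in O$ and all histories,*
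$$f_k(x)\le(\log k)^{1/4},\qquad\mathbb E[\operatorname{ent}(f_k(x))\mid\mathcal F_{k-1}]\le\theta/k. \tag{18}$$
*For large $N$, let $\mathbb P_x^N$ be the law whose density on $\mathcal F_n$ is*
$$Q_n(x)=\prod_{k=N}^n\frac{f_k(x)}{1+a_k(x)},\qquad1+a_k(x)=\mathbb E[f_k(x)\mid\mathcal F_{k-1}].$$
*Let $\mathcal E\subset O\times\Omega$ be measurable, with $\mathbb P_x^N((x,\omega)\in\mathcal E)=1$ for all $x\in O$ and all large $N$. Then, $\mathbb P$-almost surely,*
$$\dim\{x:(x,\omega)\in\mathcal E\}\ge m(1-\theta).$$

**Proof.** We have $|a_k|\le C(\log k)^{1/4}/k$, so we may assume $|a_k|\le1/2$ for $k\ge N$. The laws $\mathbb P_x^N$ exist and are measurable in $x$ by the Ionescu-Tulcea theorem. Fix $\theta'\in(\theta,1)$.

*Step 1: truncation.* Under $\mathbb P_x^N$, the $k$-th increment of $\log Q_n(x)$ has conditional mean
$$\frac{\mathbb E[\operatorname{ent}(f_k)\mid\mathcal F_{k-1}]-\operatorname{ent}(1+a_k)}{1+a_k}\le\frac{\theta+o(1)}k.$$
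Its conditional variance is at most $2\mathbb E[f_k\log^2f_k\mid\mathcal F_{k-1}]\le C(\log k)^{1/2}/k$.

Let $M_n$ be the martingale obtained by dividing the $k$-th centred increment by $\log k$ and summing from $N$ to $n$. By Doob's inequality, $\sup_n|M_n|\to0$ in probability as $N\to\infty$, uniformly in $x$. Summation by parts bounds the centred part of $\log Q_n(x)$ by $2\sup_k|M_k|\log n$. Hence the events
$$\mathcal G_n(x)=\{Q_k(x)\le k^{\theta'}\text{ for }N\le k\le n\},\qquad\mathcal G(x)=\bigcap_n\mathcal G_n(x)$$
satisfy $\inf_x\mathbb P_x^N(\mathcal G(x))\to1$. Put $\tilde Q_n(x)=Q_n(x)1_{\mathcal G_n(x)}$.

*Step 2: two scenarios.* For $x\ne x'$, let $\ell$ be the last index with $2h_\ell>|x-x'|$, or $0$ if there is none. Then $\ell\le C|x-x'|^{-m}$.

For $k>\ell$, one of $f_k(x)$ and $f_k(x')$ equals $1$. The product of the two normalized factors thus has conditional mean
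$$\frac{1+a_k(x)+a_k(x')}{(1+a_k(x))(1+a_k(x'))}\le1+4|a_k(x)a_k(x')|.$$
The product of these bounds over $k\ge N$ is at most a constant $\pi_N$, with $\pi_N\to1$. For $N\le n\le\ell$, we use $\tilde Q_n(x')\le\ell^{\theta'}$ and $\mathbb EQ_n(x)=1$. Altogether, for every $n$,
$$\mathbb E[\tilde Q_n(x)\tilde Q_n(x')]\le R(x,x'):=\pi_N\Big(1+C|x-x'|^{-m\theta'}1_{\{|x-x'|<2h_N\}}\Big).$$

*Step 3: a random measure.* Normalize $dx$ to have mass one on $O$. Put
$$\mathbb Q(dx,d\omega)=1_{\mathcal G(x)}\,dx\,\mathbb P_x^N(d\omega),\qquad\mu_n(A)=\int_A\tilde Q_n(x)\,dx.$$
For Borel $A\subset O$ and $F\in\mathcal F_n$,
$$\mathbb Q(A\times F)\le\mathbb E[1_F\,\mu_n(A)]. \tag{19}$$
Since $R$ is integrable, the Cauchy–Schwarz inequality gives $\mathbb Q(O\times F)\le C\,\mathbb P(F)^{1/2}$. This extends to all events $F$ by the monotone class theorem. The $\omega$-marginal of $\mathbb Q$ is therefore absolutely continuous, and we can disintegrate $\mathbb Q=\mathbb P(d\omega)\mu_\omega(dx)$.

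*Step 4: dimension.* Since $\mathbb Q$ is carried by $\mathcal E$, almost every $\mu_\omega$ is carried by the corresponding section of $\mathcal E$. By (19), $\mathbb E[\mu(A)\mid\mathcal F_n]\le\mu_n(A)$. Martingale convergence and Fatou's lemma give
$$\mathbb E[\mu(A)\mu(A')]\le\int_{A\times A'}R\,dx\,dx'.$$
Hence $\mathbb E[\mu\otimes\mu]\le R\,dx\,dx'$ as measures, and almost surely
$$\iint|x-x'|^{-s}\mu(dx)\mu(dx')<\infty\quad\text{for }0<s<m(1-\theta').$$
A set carrying a nonzero measure with this property has dimension at least $s$ [Falconer, 2003, Theorem 4.13].

Finally, as $N\to\infty$, Step 1 gives $\mathbb E\mu(O)\to1$, while $\mathbb E\mu(O)^2\le\iint R\to1$. So $\mathbb P(\mu\ne0)\to1$. The set $\mathcal E$ does not depend on $N$, so its section almost surely has dimension at least $m(1-\theta')$. Let $\theta'\downarrow\theta$. □

## 3. Applications

### 3.1. Least absolute deviation

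Let $X$ be uniform on $(0,1)$, let $Z$ be uniform on $[-1,1]$, and let $\Gamma=[-2,2]$. We take the test function of [Barty et al., 2005] and the cost
$$u^*(x)=\sin\Big(\frac{100}{x+1}\Big),\qquad j(u,x,z)=|u-u^*(x)-z|.$$
Let $K=1_{[-1/2,1/2]}$ and $\epsilon_k=c/(k+1)$, with any steps satisfying (A4).

For $|y|<1$, the feedback $v=u^*+y$ is undominated, because it beats any given competitor when $Z$ is close to $y$. The derivative of the cost at $v$ equals $\pm1$ with probabilities $(1\pm y)/2$. By (12),
$$I=1-\inf_\lambda\Big(\frac{1+y}2e^\lambda+\frac{1-y}2e^{-\lambda}\Big)=1-\sqrt{1-y^2}.$$
Since $\Sigma$ is countable, Theorem 2.3 gives, almost surely and in every open subinterval,
$$\dim\{x:\ u_k(x)-u^*(x)\to y\}=\Big(1-c+c\sqrt{1-y^2}\Big)_+.$$
The windows of Example 2.7 have $c=1$, and the spectrum is then the semicircle $\sqrt{1-y^2}$. For $c>1$, the dimension is positive exactly when $|y|<\sqrt{2c-1}/c$. Larger windows thus reduce the wrong limits, but no finite $c$ removes them.

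### 3.2. Reservoir management

A unit stock can be sold now at an observed price $X$, uniform on $(1,2)$. What remains is sold later at a price $Z$, equal to $0$ or $2$ with equal probabilities. Thus
$$j(u,x,z)=-xu-z(1-u),\qquad\Gamma=[0,1],\qquad u^*\equiv1.$$
Since $x-Z$ takes both signs, every decision is undominated. For every $y\in[0,1)$,
$$I(x,y)=H(x,y,1)=\mathcal I(x):=\sup_{r\ge0}\int\Big(1-e^{-r(x-1)K(t)}\cosh(rK(t))\Big)dt.$$
The supremum is attained at a positive $r$, which stays bounded as long as $x$ stays away from $2$. So $\mathcal I$ is continuous and strictly increasing, with limits $0$ at $x=1$ and $\kappa/2$ at $x=2$.

Let $K$ be Lipschitz, $\rho_k\log k\to0$ and $2/\kappa<c<\infty$. There is then a critical price $x_c$, defined by $c\,\mathcal I(x_c)=1$.

- On compact subsets of $(x_c,2)$, the algorithm almost surely converges uniformly to the optimal decision.
- On any interval $(a,b)\subset(1,x_c)$, and for any fixed $y\in[0,1)$, it almost surely converges to $y$ on a set of dimension $1-c\,\mathcal I(a)$. This includes $y=0$, the worst decision.

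## 4. Conclusion

With windows of size $c/k$, the kernel stochastic gradient algorithm finds the optimal decision at almost every scenario. It also converges to other undominated decisions on fractal sets, whose dimensions are given by (7). Changing the steps within (A4) leaves these dimensions unchanged. For smooth noisy problems with an interior optimum, uniform convergence needs both $k\epsilon_k\to\infty$ and $\rho_k\log k\to0$, and under (A4) these two conditions suffice.

Our results assume bounded subgradients, compactly supported kernels and $k\rho_k\epsilon_k\to0$. The null event in Theorem 2.3 may depend on the target $v$. We have not decided whether $E_v$ is empty when $cI=1$ and $v$ is undominated. Constant steps, for which the proof of Lemma 2.10 no longer makes the coupling negligible, also remain open.

## References

[Anttila and Myllyoja, 2026] Anttila, R. and Myllyoja, M. (2026). Dvoretzky covering problem for general measures. arXiv:2601.11470.

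[Attia and Barral, 2014] Attia, N. and Barral, J. (2014). Hausdorff and packing spectra, large deviations, and free energy for branching random walks in $\mathbb R^d$. *Comm. Math. Phys.*, 331:139–187.

[Barral and Fan, 2005] Barral, J. and Fan, A.-H. (2005). Covering numbers of different points in Dvoretzky covering. *Bull. Sci. Math.*, 129:275–317.

[Barty et al., 2005] Barty, K., Roy, J.-S., and Strugarek, C. (2005). A stochastic gradient type algorithm for closed loop problems. Preprint of 13 May 2005, whose numbering we use. Journal version: *Math. Program.*, 119:51–78, 2009.

[Berestycki, 2017] Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. *Electron. Commun. Probab.*, 22, paper 27.

[Deheuvels and Mason, 1992] Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.*, 20:1248–1287.

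[Dupuis and Ellis, 1997] Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley.

[Einmahl and Mason, 2005] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, 33:1380–1403.

[Falconer, 2003] Falconer, K. (2003). *Fractal Geometry*, second edition. Wiley.

[Fan and Kahane, 1993] Fan, A.-H. and Kahane, J.-P. (1993). Rareté des intervalles recouvrant un point dans un recouvrement aléatoire. *Ann. Inst. H. Poincaré Probab. Statist.*, 29:453–466.

[Kahane and Peyrière, 1976] Kahane, J.-P. and Peyrière, J. (1976). Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22:131–145.

[Mokkadem et al., 2009] Mokkadem, A., Pelletier, M., and Slaoui, Y. (2009). Revisiting Révész's stochastic approximation method for the estimation of a regression function. *ALEA*, 6:63–114.

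[Révész, 1977] Révész, P. (1977). How to apply the method of stochastic approximation in the non-parametric estimation of a regression function. *Math. Operationsforsch. Statist., Ser. Statistics*, 8:119–126.

[Shepp, 1972] Shepp, L. A. (1972). Covering the circle with random arcs. *Israel J. Math.*, 11:328–345.
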